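# Distributional Subgame Solving and the Cost of Solving Independent Subgames Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame solving treats one subgame of an imperfect-information game at a time, using estimates of what the opponent could get elsewhere. The standard bound on the resulting loss is twice the largest error in any estimate. Replacing the estimates by random variables works better in practice, but the choice of their distribution has been left open. We study this choice in two-player zero-sum games whose subgames are drawn independently from a known finite prior, and in which the opponent gains no private information between the deal and the subgames. We show that a self-consistent choice of distributions is optimal, up to an arbitrarily small error, among all methods that see one subgame at a time.

When the subgames directly follow a single opponent decision, we also determine the worst-case expected cost of not solving them together. It is the largest covariance that the opponent's optimal values can have with a Dickman random variable, and it does not grow with the number of subgames or hands. In particular, it is at most $e^{-\gamma}\approx0.56$ times the largest error, at most $1/\sqrt2$ times the average standard deviation, and, for bounded errors, nearly linear in the mean absolute error. All three bounds are sharp.

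## 1 Introduction

In an imperfect-information game, the right way to play one subgame depends on the others. Real-time solvers nevertheless look only at the subgame that has been reached. They summarize the rest of the game by one number for each hand the opponent may hold, called its *alternative payoff*. Brown and Sandholm [4] proposed using estimates of the optimal values for these numbers. They proved that if every estimate is accurate to within $\Delta$, then exploitability is within $2\Delta$ of what solving all the subgames together would achieve.

The same paper introduced *distributional* alternative payoffs, which replace each number by a random variable. A variant of this method had the lowest exploitability in seven of the nine settings in which it was tested. It came with no bound on exploitability, and its distribution, a normal centered at the estimate, was a heuristic. We ask which distribution is the right one, and how much is still lost when it is used.

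Two effects complicate the question. First, the other subgames are also being solved, so the opponent's alternatives depend on the method that we are trying to choose. Second, each opponent hand can enter whichever subgame errs most in its favor. One would therefore expect the loss to grow with the number of subgames until it matches the largest error.

We model the solver's uncertainty by drawing the subgames independently from a known finite prior, and we assume that everything the opponent sees between the deal and the subgames is public. In this model, distributional alternative payoffs come arbitrarily close to the best possible method that sees one subgame at a time. The right distribution is a slightly smoothed law of the opponent's best alternative after the other subgames have been solved in the same way.

Our main result concerns subgames that directly follow one opponent decision. For these the expected loss does not grow with the number of subgames, and we determine its worst case exactly in terms of the law of the optimal values. The proof rests on a sharp maximal inequality for conditional expectations given independent signals. We also give explicit alternative payoffs that come within a factor of two of this bound, and a bound for games with several earlier decisions.

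## 2 Coin Toss with an Unknown Price

We illustrate the problem on a variant of the Coin Toss game of [4]. Player $P_1$ privately sees a fair coin and chooses Sell or Play. Sell pays $P_1$ an amount $\theta$ with Heads and $-\theta$ with Tails. After Play, $P_2$ guesses the coin, winning $1$ if she is right and losing $1$ otherwise. By mixing her guesses she can give Heads any value $z\in[-1,1]$, and Tails then gets $-z$. A best response earns $P_1$

$$\tfrac12\max(\theta,z)+\tfrac12\max(-\theta,-z)=\tfrac12|z-\theta|.$$

Now let $\theta\in[-1,1]$ be random. A solver that sees both subgames sets $z=\theta$ and loses nothing. A solver that sees only Play does best by setting $z$ to a median of $\theta$. Distributional solving does exactly this if the alternative payoffs have the laws of $\theta$ and $-\theta$. When $\theta=\pm\Delta$ with equal probability, the cost of solving Play separately is $\Delta/2$.

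This example is simple because $P_1$ has only one alternative, and $P_2$ has no choices there. Suppose instead that $P_1$ has thousands of hands and thousands of actions, each leading to an arbitrary subgame that must be solved without seeing the rest. We will see that if the subgames are independent, the cost can rise only from $0.5\Delta$ to about $0.56\Delta$.

## 3 Notation and Background

We consider finite two-player zero-sum games with perfect recall. Payoffs are those of $P_1$, and $P_2$ conducts subgame solving. At the start, $P_1$ receives a private hand $x$ with probability $p_x>0$. Play proceeds through a *trunk* until it ends or enters one of $m$ disjoint subgames. In the trunk, $P_1$'s actions and all his further observations are public, and $P_2$ follows a fixed blueprint. We do not restrict $P_2$'s private information or the structure of the subgames.

The *content* $\omega_S$ of subgame $S$ specifies its moves, information and payoffs. The trunk is fixed, while the contents are random, with a known prior of finite support. **Unless we say otherwise, the contents are independent.** Anything that the solver knows in advance, such as the solution of an abstraction, is regarded as already conditioned on.

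Given a $P_2$ strategy in $S$, the *counterfactual best response value* (CBV) of hand $x$ is the most that $P_1$ can expect with that hand once $S$ is reached. Let $B$ bound all absolute payoffs. Let $K_S(\omega_S)$ be the set of vectors, with one entry in $[-B,B]$ for each hand that can reach $S$, that are entrywise at least the CBVs of some $P_2$ strategy. CBVs are continuous and convex in $P_2$'s mixed strategy, so this set is compact and convex.

From the viewpoint of hand $x$, the trunk is a tree of $P_1$ decisions and random moves, the latter made by chance or by the blueprint. Let $\pi_x(J,J')$ be the product of the probabilities of the random moves between nodes $J$ and $J'$. We write $\pi_x(S)$ for this product from the root to $S$. If the hand has value $u_S$ in each subgame $S$, backward induction gives it a value $F_x(u)$ at the root. The function $F_x$ is convex and nondecreasing. A best response earns $\sum_xp_xF_x$, evaluated at the CBVs.

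A *local solver* chooses $P_2$'s strategy in each $S$ as a function of $\omega_S$ alone. It may use the trunk, the prior, private randomness and unlimited computation. For each realization $\omega$ of all the contents, fix a least exploitable strategy $\sigma_2^*$ among those that follow the blueprint in the trunk. The *cost* of a local solver that produces $\sigma_2$ is

$$\mathbb E\big[\mathit{exp}(\sigma_2)-\mathit{exp}(\sigma_2^*)\big].$$

Exploitability is measured in the realized game, so the best responder knows $\omega$. The cost is therefore the expected increase in his payoff. We write $\mathrm{OPT}$ for the smallest cost of a local solver.

Finally, $z_+=\max(z,0)$, and $q_V:(0,1)\to\mathbb R$ is the nondecreasing quantile function of a random variable $V$.

## 4 Prior Approaches to Alternative Payoffs

This section describes the methods that we build on, in the notation above, and the origins of our tools.

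### 4.1 Fixed Alternative Payoffs

*Resolve* [5] offers hand $x$ a choice between entering $S$ and taking a payoff $a_x$. Solving the resulting augmented subgame minimizes $\sum_xp_x\pi_x(S)\max(v_x,a_x)$ over the CBV vector $v$. *Maxmargin* [14] instead maximizes $\min_x(a_x-v_x)$. The $2\Delta$ bound of [4] is for Maxmargin. It needs no prior, but it depends on the largest error over all hands and subgames. The guarantee for DeepStack [15] also assumes a uniform bound on the errors.

Later work has reweighted the root of the Resolve game [17], retained the path through the trunk together with a value function [13], and selected among the equilibria of the augmented subgame [11]. To our knowledge, none of these works identifies an optimal method under uncertainty about the other subgames, or its cost.

### 4.2 Distributional Alternative Payoffs

In *Distributional* solving [4], $P_1$ privately observes a random alternative payoff $X_{S,x}$ before deciding whether to enter. Solving this augmented subgame minimizes

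$$\sum_xp_x\pi_x(S)\,\mathbb E\max(v_x,X_{S,x}).\tag{1}$$

Brown and Sandholm show how to do so by counterfactual regret minimization. They combine the method with *gifts*, the amounts that $P_1$ gave up by his earlier actions, which are added to the alternative payoffs. Their best variant multiplies the gifts by the number of outcomes of the intervening chance move, which is more than their theory permits.

### 4.3 Related Tools

Local solving is a team decision problem. Theorem 1 uses Radner's principle [16] that, for a smooth convex team objective, a rule that no single member can improve is optimal. Its convergence claim uses the standard argument for block coordinate descent [2].

Our maximal inequality has several relatives. Gumbel [8] and Hartley and David [9] bounded the expected maximum of i.i.d. variables by their variance, and our lower bound starts from their extremal distribution. Dubins and Pitman [7] bounded the expected maximum of the conditional probabilities of an event given arbitrary signals. Their bound tends to $1$ as the number of signals grows. He, Sandomirskiy and Tamuz [10] study how informative independent signals about a common state can be. We also use conditional winning probabilities, as in auction theory [3], and the threshold bound on a maximum used by Lai and Robbins [12]. We are not aware of an earlier statement of Lemma 1.

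## 5 Self-Consistent Alternative Payoffs

Fix a hand $x$ and its values $u_{-S}$ in all subgames other than $S$. If its value in $S$ is low, the hand avoids $S$. Above some threshold, it heads for $S$. Thus

$$F_x(u)=C_{S,x}(u_{-S})+\pi_x(S)\max\big(u_S,\,T_{S,x}(u_{-S})\big)\tag{2}$$

for some functions $C_{S,x}$ and $T_{S,x}$. We assume in this section that every subgame lies below a $P_1$ node with at least two actions, so that the threshold is finite. Any other subgame contributes a separate additive term and can be solved optimally on its own.

The threshold is closely related to gifts. Suppose that, under the values $u$, hand $x$ gives up $g_J$ at each decision $J$ on the way to $S$, and that some $g_J$ is positive. Then

$$T_{S,x}=u_S+\sum_J\frac{g_J}{\pi_x(J,S)}.\tag{3}$$

A gift that precedes $N$ equally likely chance outcomes is thus multiplied by $N$. This is the scaling used by the best variant in [4].

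Comparing (1) with (2) suggests using the law of the threshold as the distribution of the alternative payoff. This is circular, since the threshold depends on how the other subgames are solved. Ties also matter, since solutions that are equally good in one augmented subgame may affect the others differently. We remove ties with a small amount of noise.

Fix $\varepsilon>0$ and independent standard normal variables $N_{S,x}$. If a local solver produces values $v_{S,x}(\omega_S)$, define its *induced alternative payoffs* by

$$X_{S,x}=T_{S,x}\Big(\big(v_{S',x}(\omega_{S'})+\varepsilon N_{S',x}\big)_{S'\ne S}\Big)-\varepsilon N_{S,x}.\tag{4}$$

Their laws do not depend on the content of $S$. We call a family of laws *self-consistent* if Distributional solving with these laws induces the same laws again. Theorem 1 shows that self-consistency is enough to compete with every local solver.

**Theorem 1.** *For independent subgames and every $\varepsilon>0$, a self-consistent family exists. For any such family, all solutions of each augmented subgame have the same CBVs, and Distributional solving has cost at most*

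$$\mathrm{OPT}+\varepsilon\sqrt{2\ln(m+1)}.$$

*The same bound is reached in the limit by starting from any local solver and cycling through the subgames, each time re-solving every possible content of one subgame with its currently induced alternative payoffs.*

An arbitrary local solver may depend on the content of a subgame in a complicated way. By Theorem 1, one law on the real line for each subgame and hand is all that needs to be stored.

## 6 The Cost of Solving Subgames Separately

We now determine how large $\mathrm{OPT}$ can be. In a *one-decision game*, $P_1$ receives his hand and then chooses which of the $m$ subgames to enter. This is the situation in one step of nested subgame solving, where each opponent action gets its own subgame. Let $V_x$ be the value of hand $x$ against $\sigma_2^*$ before this choice. It is a random variable, and it is the quantity that nested solving estimates in [4].

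The vector $V$ lies in every $K_S(\omega_S)$. By convexity, so does $\mathbb E[V\mid\omega_S]$, the forecast of $V$ made from subgame $S$ alone. A local solver can therefore hold every hand to this forecast. Each hand then enters the subgame whose forecast is most favorable to it. We must bound the largest of many forecasts of the same quantity.

Independent signals cannot all be informative about one quantity. The exact form of this constraint involves the *Dickman distribution*, known from the study of integers without large prime factors. It is the law of

$$D=U_1+U_1U_2+U_1U_2U_3+\cdots,$$

where the $U_i$ are independent and uniform on $(0,1)$. It has mean $1$ and variance $1/2$. Define the *Dickman spread* of a random variable $V$ by

$$\Lambda(V)=\int_0^1q_V(u)\,\big(q_D(u)-1\big)\,du.$$

This is the largest covariance between $V$ and $D$ under any coupling. It depends only on the law of $V$, and adding a constant to $V$ does not change it.

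**Lemma 1.** *Let $f,\omega_1,\dots,\omega_m$ be finitely supported random variables, with $f$ real and $\omega_1,\dots,\omega_m$ independent. Then*

$$\mathbb E\max_i\mathbb E[f\mid\omega_i]\le\mathbb Ef+\Lambda(f).$$

This gives a bound in which the number of subgames does not appear. By Theorem 1, Distributional solving meets it up to an arbitrarily small error.

**Theorem 2.** *In every one-decision game with independent subgames,*

$$\mathrm{OPT}\le\sum_xp_x\,\Lambda(V_x).$$

One might hope that a solver could do better than follow its forecast. Theorem 3 shows that in the worst case it cannot, separately for each law in a dense set.

**Theorem 3.** *Let $\mu$ be a law with finite support and rational probabilities, and let $\eta>0$. There is a one-decision game with independent subgames, and a choice of $\sigma_2^*$, such that every $V_x$ has law $\mu$ and $\mathrm{OPT}\ge\Lambda(\mu)-\eta$.*

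Together these theorems give sharp bounds for the usual measures of estimation error. Below, $\gamma$ is Euler's constant.

**Corollary 1.** *Consider a one-decision game with independent subgames, and any fixed estimates $\tilde v_x$.*

1. *If $|V_x-\tilde v_x|\le\Delta$ always, for all $x$, then $\mathrm{OPT}\le e^{-\gamma}\Delta$.*
2. *$\mathrm{OPT}\le\frac1{\sqrt2}\sum_xp_x\sqrt{\operatorname{Var}V_x}$.*
3. *Under the assumption of part 1, let $\delta=\sum_xp_x\mathbb E|V_x-\tilde v_x|$. As $\delta/\Delta\to0$,*

$$\mathrm{OPT}\le(1+o(1))\,\delta\,\frac{\ln(\Delta/\delta)}{\ln\ln(\Delta/\delta)}.$$

*None of the three leading constants can be lowered.*

Part 3 says that rare large errors cost little more than their contribution to the mean error, even though the opponent can search all the subgames for them.

Independence cannot be dropped. Take $n=m+1$ equally likely hands, and let $(x_0,\dots,x_m)$ be a uniformly random ordering of them. The content of subgame $i$ is the unordered pair $\{x_0,x_i\}$. There $P_2$ names one of these two hands and pays $1$ if $P_1$ holds it. Any single subgame gives $P_1$ at least $1/n$, so naming $x_0$ everywhere is optimal. Each $V_x$ is then Bernoulli with mean $1/n$, and $\Lambda(V_x)=O((\ln n)/n)$. But every local solver names $x_i$ in subgame $i$ with probability $1/2$. Its cost is at least $m/(2n)-1/n$, which tends to $1/2$.

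## 7 Explicit Alternative Payoffs

The solvers above use the whole prior. In practice one is more likely to have only an estimate and an error distribution for each hand. We first show that two natural ways to use this information can fail, even with independent subgames.

The first is a normal distribution with the correct mean and variance. Take $n\ge101$ equally likely hands and put $b=(n-1)/50-1$. One subgame, Sell, has no choices and pays each hand an independent uniform sign. There is also one deterministic subgame for each hand $i$. In it, $P_2$ either pays $-1$ to every hand, or pays $b$ to hand $i$ and $-2$ to the rest. Taking the first option everywhere is optimal, so each $V_x$ has mean $0$ and variance $1$.

With standard normal alternative payoffs, the derivative of (1) in the probability of the second option is at most $\big(b+1-(n-1)\Phi(-2)\big)/n$, where $\Phi$ is the normal distribution function. This is negative because $\Phi(-2)>1/50$. So every subgame takes the second option, every hand collects $b$, and the cost grows linearly in $n$. Each subgame has paid to lower values that were already too low to matter.

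The second is Maxmargin. Take a single subgame whose content is a uniformly random hand $x_0$ among $n>2$ equally likely hands. Here $P_2$ either pays $1$ to $x_0$ and $0$ to the rest, or pays $1/2$ to everyone. All hands have the same law, so suppose that they get the same alternative payoff. Maxmargin then takes the second option and has cost $1/2-1/n$, while $\Lambda(V_x)\to0$.

Both failures are avoided by using Resolve and raising each estimate by its Dickman spread. This also tolerates limited dependence.

**Theorem 4.** *Consider a one-decision game whose subgames can be divided into $c$ classes, with independent contents within each class. Suppose that $a_x\ge\mathbb EV_x+\Lambda(V_x)$ for all $x$. Then Resolve with alternative payoffs $a_x$, with any choice among its solutions, has cost at most*

$$\sum_xp_x\big(a_x-\mathbb EV_x+c\,\Lambda(V_x)\big).$$

For independent subgames and $a_x=\mathbb EV_x+\Lambda(V_x)$, this is twice the bound of Theorem 2. If only means and variances are known, one can use the mean plus $1/\sqrt2$ standard deviations. The cost is then at most $\sqrt2$ times the average standard deviation. The example at the end of Section 6, where $c=m$, shows that the growth in $c$ is necessary up to a logarithmic factor.

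## 8 Deeper Trunks

We finally return to general trunks, in which $P_1$'s decisions alternate with public cards and $P_2$'s actions. By inserting nodes with a single action, assume that the parent of every subgame is a $P_1$ node.

Let $V_x(J)$ be the value of hand $x$ at node $J$ against $\sigma_2^*$. Let $s_x(J)$ be its standard deviation if $J$ is the parent of a subgame, and $0$ otherwise. Define

$$r_x(J)^2=\sum_{J'\text{ at or below }J}\pi_x(J,J')^2\,s_x(J')^2.$$

The probabilities are squared because independent errors behind a random move partly cancel.

**Theorem 5.** *For independent subgames and any trunk as in Section 3,*

$$\mathrm{OPT}\le\frac1{\sqrt2}\sum_xp_x\max_\tau\,\mathbb E_\tau\Big[\sum_Jr_x(J)\Big].$$

*Here $\tau$ ranges over the trunk strategies of hand $x$, and the inner sum is over the visited $P_1$ nodes that have at least two actions.*

For example, suppose that $P_1$ chooses among $A$ actions. Each ends the game or is followed by a public deal and then a subgame. Suppose that, for every hand, each outcome of a deal has probability at most $1/N$ and each optimal subgame value has standard deviation at most $s$. Then $\mathrm{OPT}\le s\sqrt{A/(2N)}$. For fixed $A$ and $s$, the cost vanishes as $N$ grows, although no individual value becomes more predictable.

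## 9 Conclusion

For independently drawn subgames and a public trunk, self-consistent distributional alternative payoffs are optimal among local solvers up to an arbitrarily small error. After a single opponent decision, the worst-case cost of solving the subgames separately is the Dickman spread of the optimal values. Raising the alternative payoffs of Resolve by that spread comes within a factor of two of this bound.

These guarantees hold in expectation under a prior, so they complement the $2\Delta$ bound of [4], which holds for each game. We have not tested how close real subgames are to independent given an abstraction, and we give no running-time bound for finding the self-consistent laws. An exact analogue of Theorems 2 and 3 for deeper trunks remains open.

## References

[1] R. Arratia, A. D. Barbour, and S. Tavaré. *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society, 2003.

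[2] D. P. Bertsekas. *Nonlinear Programming*, second edition. Athena Scientific, 1999.

[3] K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59, 1991.

[4] N. Brown and T. Sandholm. Safe and nested subgame solving for imperfect-information games. In *NIPS*, 2017. arXiv:1705.02955.

[5] N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. In *AAAI*, 2014.

[6] N. G. de Bruijn. The asymptotic behaviour of a function occurring in the theory of primes. *Journal of the Indian Mathematical Society*, 15, 1951.

[7] L. E. Dubins and J. Pitman. A maximal inequality for skew fields. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 52, 1980.

[8] E. J. Gumbel. The maxima of the mean largest value and of the range. *Annals of Mathematical Statistics*, 25, 1954.

[9] H. O. Hartley and H. A. David. Universal bounds for mean range and extreme observation. *Annals of Mathematical Statistics*, 25, 1954.

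[10] K. He, F. Sandomirskiy, and O. Tamuz. Private private information. In *EC*, 2022.

[11] O. Kubíček, V. Lisý, and T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.

[12] T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73, 1976.

[13] D. Milec, O. Kubíček, and V. Lisý. Continual depth-limited responses for computing counter-strategies in sequential games. In *AAMAS*, 2024.

[14] M. Moravčík, M. Schmid, K. Ha, M. Hladík, and S. Gaukrodger. Refining subgames in large imperfect information games. In *AAAI*, 2016.

[15] M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 356, 2017.

[16] R. Radner. Team decision problems. *Annals of Mathematical Statistics*, 33, 1962.

[17] B. H. Zhang and T. Sandholm. General search techniques without common knowledge for imperfect-information games, and application to superhuman Fog of War chess. arXiv:2506.01242, 2025.

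# Appendix: Supplementary Material

## A The Dickman Distribution

We use three standard facts [1, 6]. The Laplace transform of $D$ is

$$\mathbb Ee^{-sD}=\exp\Big(-\int_0^1\frac{1-e^{-sr}}r\,dr\Big),\qquad s\ge0.\tag{5}$$

Its law has a density, which equals $e^{-\gamma}$ on $(0,1]$. Its tail satisfies $\ln\Pr(D>t)\sim-t\ln t$ as $t\to\infty$.

Put $w(\theta)=\int_{1-\theta}^1q_D(u)\,du$. This function is increasing and concave, with $w(0)=0$ and $w(1)=1$. Let $\ell(\theta)=\ln(1/\theta)/\ln\ln(1/\theta)$. Inverting the tail estimate gives $q_D(1-\theta)\sim\ell(\theta)$. Since $\ell$ is slowly varying,

$$w(\theta)\sim\theta\,\ell(\theta)\qquad(\theta\to0).\tag{6}$$

Suppose that $\mathbb EH=1$ and $\mathbb E(H-t)_+\le\mathbb E(D-t)_+$ for all real $t$. Then every random variable $g\in[0,1]$ satisfies

$$\mathbb E[gH]\le w(\mathbb Eg).\tag{7}$$

Indeed, for $\theta=\mathbb Eg\in(0,1)$ and $t=q_D(1-\theta)$, we have $\mathbb E[gH]\le t\theta+\mathbb E(H-t)_+\le t\theta+\mathbb E(D-t)_+=w(\theta)$. The cases $\theta=0,1$ are immediate.

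## B Proof of Theorem 1

We first verify (2) by moving up the path from $S$. A random move multiplies the current value by a probability and adds a term that does not involve $u_S$. A decision takes the maximum with such a term $z$, and

$$\max\big(z,\;C+\pi\max(u_S,T)\big)=C+\pi\max\Big(u_S,\;\max\big(T,\tfrac{z-C}\pi\big)\Big).$$

Starting from $T=-\infty$, this proves (2), with $C_{S,x}$ and $T_{S,x}$ Lipschitz. The same induction shows that raising $u_S$ by $t\ge0$ raises $F_x$ by $\pi_x(S)\big(t-\sum_Jg_J/\pi_x(J,S)\big)_+$. This gives (3).

Let $\mathcal K$ be the product of the sets $K_S(\omega_S)$ over all subgames and all contents of positive probability. It is compact and convex. The CBVs of any local solver form a point of $\mathcal K$. Conversely, every $v\in\mathcal K$ bounds the CBVs of some local solver from above. Define

$$L_\varepsilon(v)=\sum_xp_x\,\mathbb E\,F_x\Big(\big(v_{S,x}(\omega_S)+\varepsilon N_{S,x}\big)_S\Big).$$

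This function is convex, and for $\varepsilon>0$ it is differentiable because of the Gaussian convolution. Backward induction gives $F_x(u+z)\le F_x(u)+\max(0,\max_Sz_S)$. Jensen's inequality and the usual bound on a maximum of normal variables therefore yield

$$L_0\le L_\varepsilon\le L_0+\varepsilon\sqrt{2\ln(m+1)}.\tag{8}$$

Moreover, $\min_{\mathcal K}L_0$ is the smallest expected best-response payoff against a local solver.

Now fix all blocks of $v$ except that of $S$. The variables $X_{S,x}$ of (4) are independent of $\omega_S$. By (2), up to a term that does not involve this block, $L_\varepsilon$ equals

$$\sum_{\omega_S}\Pr(\omega_S)\sum_xp_x\pi_x(S)\,\mathbb E\max\big(v_{S,x}(\omega_S),X_{S,x}\big).$$

So minimizing over the block means minimizing (1) for each content.

Each $X_{S,x}$ has an everywhere positive density. Hence $z\mapsto\mathbb E\max(z,X_{S,x})$, whose derivative is $\Pr(X_{S,x}\le z)$, is strictly increasing and strictly convex. The minimizer in $K_S(\omega_S)$ is therefore unique, and it is the CBV vector of every solution of the augmented subgame.

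It follows that self-consistent families are exactly those induced by points $v$ at which every block is optimal given the others. A minimizer of $L_\varepsilon$ is such a point, which proves existence. Conversely, at such a point $\langle\nabla_SL_\varepsilon(v),v'_S-v_S\rangle\ge0$ for all $S$ and all $v'\in\mathcal K$. Summing over $S$ and using convexity shows that $v$ minimizes $L_\varepsilon$. The bound on the cost follows from (8).

For the last claim, each block update is a continuous map on $\mathcal K$, because it is the unique minimizer of a continuous function on a compact set. Let $R$ be one full cycle of updates. The values $L_\varepsilon(R^tv^0)$ decrease to a limit, so any limit point $v$ of the iterates satisfies $L_\varepsilon(Rv)=L_\varepsilon(v)$. An update that changes a block strictly lowers $L_\varepsilon$, so no update changes $v$. Thus $v$ is a minimizer, the values decrease to $\min L_\varepsilon$, and (8) applies again. ∎

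## C Proof of Lemma 1

We write the expected maximum as $\mathbb E[fH]$, where $H$ is a sum of independent variables. We then compare $H$ with $D$.

**Step 1: Conditional winning probabilities.** Let $Y_i=\mathbb E[f\mid\omega_i]$. Using fresh independent randomness to spread out the atoms of $Y_i$, write $Y_i=q_{Y_i}(U_i)$ with $U_i$ uniform on $(0,1)$. The $U_i$ are independent, and $\mathbb E[f\mid\omega_i,U_i]=Y_i$.

Choose $\beta>0$ smaller than every gap between distinct values taken by $Y_1,\dots,Y_m$. Define the strictly increasing scores $s_i(u)=q_{Y_i}(u)+\beta u$. The variables $s_i(U_i)$ are independent and have no atoms. So they almost surely have a unique maximizing index $W$, and $Y_W=\max_iY_i$. Let

$$G_i(u)=\prod_{j\ne i}\Pr\big(s_j(U_j)\le s_i(u)\big),\qquad H=\sum_iG_i(U_i).$$

The function $G_i(u)=\Pr(W=i\mid U_i=u)$ is nondecreasing. We have $\mathbb EH=1$ and

$$\mathbb E\max_iY_i=\sum_i\mathbb E\big[Y_iG_i(U_i)\big]=\mathbb E[fH].\tag{9}$$

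Let $Q$ be the distribution function of the winning score. It is continuous, so $Q(s_W(U_W))$ is uniform. Also $Q(s_i(u))=uG_i(u)$. Hence every bounded measurable $h$ satisfies

$$\sum_i\int_0^1G_i(u)\,h\big(uG_i(u)\big)\,du=\int_0^1h(r)\,dr.\tag{10}$$

**Step 2: A decomposition of $D$.** Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes on $(0,1)$ with intensity $du/u$, independent of everything above. Put

$$Z_i=\sum_{u\in\Pi_i}u\,G_i(u).$$

Then $\mathbb EZ_i=\int_0^1G_i=\mathbb EG_i(U_i)$. By the exponential formula for Poisson processes,

$$\mathbb E\,e^{-s\sum_iZ_i}=\exp\Big(-\sum_i\int_0^1\big(1-e^{-suG_i(u)}\big)\frac{du}u\Big).$$

Apply (10) with $h(r)=(1-e^{-sr})/r$ and $h(0)=s$. The right side becomes (5), so $\sum_iZ_i$ has the law of $D$.

**Step 3: Comparison of the summands.** We claim that for all real $t$,

$$\mathbb E\big(G_i(U_i)-t\big)_+\le\mathbb E(Z_i-t)_+.\tag{11}$$

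Let $a=\inf\{u:G_i(u)>t\}$, with $a=1$ if this set is empty. Since $G_i$ is nondecreasing, the left side equals $\int_a^1G_i-t(1-a)$.

Let $E$ be the event that $\Pi_i$ has a point in $(a,1)$. Its probability is $1-\exp(-\int_a^1du/u)=1-a$. We also have $Z_i\mathbf 1_E\ge\sum_{u\in\Pi_i,\,u>a}uG_i(u)$. Therefore

$$\mathbb E(Z_i-t)_+\ge\mathbb E\big[(Z_i-t)\mathbf 1_E\big]\ge\int_a^1G_i-t(1-a),$$

which proves (11).

Now replace the summands of $H$ by the $Z_i$ one at a time, applying (11) conditionally on the other summands. This gives $\mathbb E(H-t)_+\le\mathbb E(D-t)_+$ for all $t$.

**Step 4: Conclusion.** Adding a constant to $f$ changes both sides of the lemma equally, so assume $f\ge0$. By (7),

$$\mathbb E[fH]=\int_0^\infty\mathbb E\big[\mathbf 1_{f>t}H\big]\,dt\le\int_0^\infty w\big(\Pr(f>t)\big)\,dt=\int_0^1q_f\,q_D=\mathbb Ef+\Lambda(f).$$

Together with (9), this proves the lemma. ∎

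## D Proof of Theorem 2

In a one-decision game, $V_x$ is the largest of the CBVs of hand $x$ against $\sigma_2^*$ over the subgames. So $V(\omega)\in K_S(\omega_S)$ for all $S$ and $\omega$. Averaging with $\omega_S$ fixed gives

$$Y_S:=\mathbb E[V\mid\omega_S]\in K_S(\omega_S).\tag{12}$$

Hence some local solver has CBVs at most $Y_S$ in each $S$. Its cost is at most

$$\sum_xp_x\big(\mathbb E\max_SY_{S,x}-\mathbb EV_x\big).$$

Apply Lemma 1 with $f=V_x$ for each hand. ∎

## E Proof of Theorem 3

Let $m\ge2$, and let $M$ be a multiple of the denominators of the probabilities of $\mu$. Identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. For uniform $z\in\mathbb Z_M^m$, let $W(z)$ be the index of a largest coordinate, with ties broken uniformly at random. Put

$$G(j)=\Pr\big(W(z)=i\mid z_i=j\big),\qquad H(z)=\sum_iG(z_i).$$

Sort the points of $\mathbb Z_M^m$ by $H$, and assign them the values of $\mu$ in increasing order and in the right proportions. This defines a function $f$ such that $f(z)$ has law $\mu$ and $\mathbb E[fH]=\int_0^1q_\mu q_H$.

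**The game.** The hand $x$ is uniform on $\mathbb Z_M^m$. The contents $\omega_1,\dots,\omega_m$ are independent and uniform on $\mathbb Z_M$. In subgame $i$, $P_2$ names a vector $y\in\mathbb Z_M^m$ with $y_i=\omega_i$, and $P_1$ receives $f(x-y)$.

By always entering the first subgame, $P_1$ earns $\mathbb Ef$ against any strategy. If $P_2$ names $y=\omega$ in every subgame, he earns exactly this. We take that strategy as $\sigma_2^*$. Then $V_x=f(x-\omega)$ has law $\mu$ for every $x$.

**The lower bound.** Fix a local solver, and let $y^i$ be the vector that it names in subgame $i$. The pair $(\omega_i,y^i)$ is independent of $x$ and the other contents. Let $P_1$ enter subgame $W(x-\omega)$.

Given $x$, $\omega_i$ and $y^i$, the coordinates of $x-\omega$ other than the $i$th are independent and uniform. So $P_1$ enters subgame $i$ with conditional probability $G(x_i-\omega_i)=G\big((x-y^i)_i\big)$. Since $x-y^i$ is uniform, his expected payoff is

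$$\sum_i\mathbb E\big[G\big((x-y^i)_i\big)f(x-y^i)\big]=\mathbb E[fH].$$

Thus $\mathrm{OPT}\ge\int_0^1q_\mu\,(q_H-1)$.

**The limit.** We have $(j/M)^{m-1}\le G(j)\le((j+1)/M)^{m-1}$. So as $M\to\infty$, $H$ converges in law to $H_m=\sum_{i=1}^mU_i^{m-1}$, with the $U_i$ independent and uniform. Substituting $r=u^{m-1}$ gives

$$\mathbb Ee^{-sH_m}=\Big(1-\frac1{m-1}\int_0^1\frac{1-e^{-sr}}r\,r^{1/(m-1)}\,dr\Big)^m,$$

which tends to (5) as $m\to\infty$.

All these variables are nonnegative with mean $1$. By Scheffé's lemma, their convergence in law implies convergence of the quantile functions in $L^1$. Since $q_\mu$ is bounded, taking $m$ large and then $M$ large gives $\mathrm{OPT}\ge\Lambda(\mu)-\eta$. ∎

## F Proof of Corollary 1

Let $e=V_x-\tilde v_x$. Couple $e$ and $D$ through their quantile functions, so that $\Lambda(V_x)=\mathbb E[e(D-1)]$. In each part, the upper bound then follows from Theorem 2 and its sharpness from Theorem 3.

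For part 1,

$$\Lambda(V_x)\le\Delta\,\mathbb E|D-1|=2\Delta\,\mathbb E(1-D)_+=e^{-\gamma}\Delta.$$

Equality holds for $e=\Delta\operatorname{sign}(D-1)$. For part 2, Cauchy–Schwarz gives $\Lambda(V_x)\le\sqrt{\operatorname{Var}(V_x)/2}$, with equality for $V_x=D$. It also shows that $\Lambda$ is continuous in the $L^2$ distance between quantile functions. Both extremal laws are limits, in this distance, of finite laws with rational probabilities, and in the first case we can keep the support $\{-\Delta,\Delta\}$. This proves sharpness.

For part 3, put $\delta_x=\mathbb E|e|$. We have $e(D-1)\le e_+D+|e|$. Applying (7) with $g=e_+/\Delta$ gives $\Lambda(V_x)\le\Delta\,w(\delta_x/\Delta)+\delta_x$. By the concavity of $w$,

$$\mathrm{OPT}\le\Delta\,w(\delta/\Delta)+\delta,$$

and (6) gives the claim. If $e$ equals $\Delta$ with rational probability $\theta$ and $0$ otherwise, then $\delta=\theta\Delta$ and $\Lambda(e)=\Delta\,w(\theta)-\delta$. By (6), this matches the upper bound asymptotically. ∎

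## G Proof of Theorem 4

Equation (12) does not require independence. Let $v_S$ be the CBV vector that Resolve produces in $S$. Resolve minimizes $\sum_xp_x(v_x-a_x)_+$, so

$$\sum_xp_x(v_{S,x}-a_x)_+\le\sum_xp_x(Y_{S,x}-a_x)_+.$$

Since $\max_Sv_{S,x}\le a_x+\sum_S(v_{S,x}-a_x)_+$, the cost is at most

$$\sum_xp_x\Big(a_x-\mathbb EV_x+\sum_S\mathbb E(Y_{S,x}-a_x)_+\Big).$$

It remains to show that each class contributes at most $\Lambda(V_x)$ to the inner sum.

Fix a class and a hand, and drop the subscript $x$. Let $M$ be the maximum of $\mathbb EV$ and the $Y_S$ in the class. Let $M_{-S}$ be the same maximum without $Y_S$. Lemma 1, with one constant signal added, gives

$$\mathbb EM_{-S}\le\mathbb EM\le\mathbb EV+\Lambda(V)\le a.$$

The variables $Y_S$ and $M_{-S}$ are independent, so Jensen's inequality gives $\mathbb E(Y_S-a)_+\le\mathbb E(Y_S-M_{-S})_+$.

At most one of the terms $(Y_S-M_{-S})_+$ is positive, and it is at most $M-\mathbb EV$. Their expectations therefore sum to at most $\mathbb EM-\mathbb EV\le\Lambda(V)$. ∎

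## H Proof of Theorem 5

If $S$ has parent $J$, then the vector $(V_x(J))_x$ lies in $K_S(\omega_S)$. As in (12), some local solver holds each hand $x$ in $S$ to at most $\mathbb E[V_x(J)\mid\omega_S]$.

Fix a hand, drop the subscript $x$, and ignore the nodes that it cannot reach. Let $Z(J)$ be the value at $J$ obtained by backward induction from these bounds. Let $b(J)$ be the largest expected total that $P_1$ can collect from $J$ onward if every $P_1$ node $J'$ with at least two actions pays $r(J')/\sqrt2$. We show by induction that at every trunk node,

$$\operatorname{Var}Z(J)\le r(J)^2,\qquad\mathbb EZ(J)\le\mathbb EV(J)+b(J).\tag{13}$$

Both claims hold at terminal nodes. At any other node, the values $Z_a$ of the children are independent, because they depend on disjoint sets of subgames. At a random move, means combine with the probabilities as weights and variances with their squares, which gives (13).

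Let $J$ be a $P_1$ node. For its subgame children, the variables $Z_S=\mathbb E[V(J)\mid\omega_S]$ are independent and satisfy $\operatorname{Cov}(V(J),Z_S)=\operatorname{Var}Z_S$. Hence

$$0\le\operatorname{Var}\Big(V(J)-\sum_SZ_S\Big)=\operatorname{Var}V(J)-\sum_S\operatorname{Var}Z_S.$$

Adding the inductive bounds for the other children gives $\sum_a\operatorname{Var}Z_a\le r(J)^2$.

Let $(Z'_a)$ be an independent copy of $(Z_a)$. Then

$$\operatorname{Var}\max_aZ_a=\tfrac12\mathbb E\big(\max_aZ_a-\max_aZ'_a\big)^2\le\tfrac12\sum_a\mathbb E(Z_a-Z'_a)^2\le r(J)^2.$$

For the mean, apply Lemma 1 to $f=\sum_a(Z_a-\mathbb EZ_a)$ with the signals $Z_a$. Since $\Lambda(f)\le\sqrt{\operatorname{Var}(f)/2}$,

$$\mathbb E\max_aZ_a\le\max_a\mathbb EZ_a+r(J)/\sqrt2.$$

The last term is not needed if $J$ has only one action. A subgame child has $\mathbb EZ_a=\mathbb EV(J)$. Any other child has $\mathbb EZ_a\le\mathbb EV(a)+b(a)\le\mathbb EV(J)+b(a)$. This proves (13).

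Applying (13) at the root and averaging over the hands proves the theorem. ∎
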